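# State Uncertainty in Cooperative Markov Games: Integer Loss Exponents and the Undecidability of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent reinforcement learning with state uncertainty, each agent acts on its own adversarially perturbed copy of the state. We determine how much value a team loses at perturbation radius $\epsilon$, for cooperative Markov games on $[0,1]^d$ with polyhedral optimal-action regions, an action gap and bounded densities. In every such game, the loss is either exactly zero for small $\epsilon$, or $\Theta(\epsilon^k)$ for an integer $1\le k\le d$. The exponent is topological: it is the largest codimension of a set outside which the agents can choose optimal mixed actions independently and continuously. For one agent it can be read off locally, but for two agents no algorithm computes it.

We deduce that the existence of a robust equilibrium at some positive radius is undecidable. This holds for one-step common-reward games with two agents and at most eight actions each, even with a constant approximation error allowed. We also give an algorithm for the success probability that can be guaranteed at every state. For two agents in dimension two or three it attains half of the optimum, and no algorithm attains a larger fraction.

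## 1 Introduction

Agents that must coordinate rarely see the same state. He et al. (2023) model this by a Markov game with state perturbation adversaries (MG-SPA), in which each agent's observation is moved by its own adversary within distance $\epsilon$. Their solution concept is the robust equilibrium (RE). They seek conditions for its existence, and they leave continuous state spaces open, warning that discretization may fail there.

A small example shows what is new with several agents. Two vehicles must occupy different lanes. At one end of an interval of states the assignment must be $(1,2)$, and at the other end it must be $(2,1)$. A single controller can switch anywhere in between. Two agents cannot switch safely: near the switching point, one can be made to switch while the other does not. They collide with probability of order $\epsilon$.

A third lane removes this loss, because the agents can move one at a time:
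$$(1,2)\to(1,3)\to(2,3)\to(2,1).$$
However, the six safe assignments now form a cycle. If the state is planar and the required assignment winds around this cycle, a bad point remains, and the loss has order $\epsilon^2$. We show that obstructions of this kind determine the loss in general.

**Contributions:** First, we find the exact order of the robust loss in every game of our class (Theorem 4.5). One deterministic stationary policy attains it at all radii, and neither memory nor shared randomness improves it. Second, we prove that zero loss and RE existence are undecidable (Theorem 4.8). Thus no checkable condition characterizes existence, and no computable grid resolution or network size always suffices (Corollary 4.9). Third, we give an approximation algorithm whose ratio is optimal for two agents in dimension at most three (Theorem 5.2).

**Organization:** Sections 2 and 3 cover earlier work and background. Section 4 states the main results, and Section 5 gives the algorithms. Section 6 shows that every exponent occurs. Sections 7 and 8 discuss and conclude. The remaining proofs are in the appendix.

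## 2 Related work

**Robust Reinforcement Learning:** Zhang et al. (2020) introduced state-adversarial MDPs and showed that no policy need be optimal from all initial states. Kaplowitz et al. (2026) extend this to history-dependent policies. McMahan et al. (2024) show that optimal defense is NP-hard. The undecidability results for POMDPs (Madani et al., 2003) use an unbounded horizon, whereas our hard instances last one step.

**Robust Multi-Agent Reinforcement Learning:** Han et al. (2024) give finite games without a robust Nash equilibrium. They propose maximizing the worst-case value under an initial distribution, which is the objective behind our robust loss. Bukharin et al. (2023) construct smooth near-optimal policies from a softmax over joint actions. Such a policy generally does not factor across agents, and factoring is the source of our obstruction.

He et al. (2023) state an existence theorem for finite common-reward games. We do not use it, and it needs further hypotheses. Take one agent, two absorbing states that the adversary may swap, and reward 1 for naming the true state. An RE would have to name each state with certainty on the same observation.

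**Topology and Coordination:** Topological obstructions are known in motion planning (Farber, 2003) and replicable learning (Chase et al., 2023). The closest undecidability results concern wait-free distributed computing (Gafni & Koutsoupias, 1999; Herlihy & Rajsbaum, 1997), and our planar construction adapts their loop agreement tasks. The sphere behind our lane tasks goes back to Lovász (1978). Choosing a generic skeleton and retracting onto it comes from geometric analysis (Federer & Fleming, 1960; Bethuel, 1991; Hang & Lin, 2003). Our algorithm uses the skeleton splitting familiar from bounds on the genus of Schwarz (1966). To our knowledge, the exponent law, the reduction to RE existence and the sharp approximation ratio are new.

## 3 Preliminary

**Cooperative Markov game.** The state space is $S=[0,1]^d$ with the sup norm, and $B(s,h)$ is a closed ball in $S$. There are $N$ agents with finite action sets $A^i$. Put $A=\prod_iA^i$, $m=\max_i|A^i|$ and $\Sigma=\prod_i\Delta(A^i)$. The agents share a Borel reward $r:S\times A\to[0,1]$, extended to $\Sigma$ by expectation. The initial law is $\mu$, and the discount is $\gamma\in(0,1)$. The transition kernel $p$ may have mass less than one, in which case play ends with the remaining probability.

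Let $V^*,Q^*$ be the optimal values for a central controller that sees the true state. Telescoping the Bellman equation shows that any way of playing, with value $v(s)$, satisfies
$$V^*(s)-v(s)=\mathbb E\sum_{t\ge1}\gamma^{t-1}\big[V^*(s_t)-Q^*(s_t,a_t)\big].\tag{1}$$

**Topology.** We use the homotopy extension property: for compact polyhedra $P\subset X$, whether a map on $P$ extends to $X$ depends only on its homotopy class. We also use two undecidability theorems.

**Fact 3.1** (Novikov, 1955; Boone, 1959). Some finitely presented group has an undecidable word problem. Hence there is a finite connected simplicial complex in which no algorithm decides whether a given closed edge walk is null-homotopic.

**Fact 3.2** (Čadek et al., 2014). Let $Y$ be a fixed triangulated 2-sphere. No algorithm decides, given finite simplicial complexes $P_0\subset X_0$ with $\dim X_0=4$ and a simplicial map $f:P_0\to Y$, whether $f$ extends continuously to $X_0$.

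## 4 Methodology

### 4.1 Markov Game with State Perturbation Adversaries

Fix $\epsilon\in(0,1]$. At time $t$, adversary $i$ shows agent $i$ a point $\tilde s^i_t\in B(s_t,\epsilon)$. The agent's policy $\pi^i$ may use its whole private history. The adversary's policy $\rho^i$ may use the history of true states. All players randomize independently. Write $v^{\pi,\rho}(s)$ for the expected discounted reward.

**Definition 4.1 (Robust loss).**
$$\mathcal L(\epsilon)=\int V^*d\mu-\sup_\pi\inf_\rho\int v^{\pi,\rho}d\mu .$$

**Definition 4.2 (Robust equilibrium).** A pair $(\pi,\rho)$ is a *$\delta$-RE* if, from every initial state, no single agent can raise the value by more than $\delta$ and no single adversary can lower it by more than $\delta$. The case $\delta=0$ is the RE of He et al.

**Assumption 4.3.**

1. There is a triangulation of $S$, whose closed $d$-simplices we call *cells*, together with nonempty sets $A^*(C)\subset A$ and a number $g>0$. For $s$ interior to a cell $C$, the difference $V^*(s)-Q^*(s,a)$ is zero if $a\in A^*(C)$ and at least $g$ otherwise.
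2. The measures $\mu$ and $p(\cdot\mid s,a)$ have densities at most $M$, and the density of $\mu$ is at least $1/M$.

Part 1 holds whenever rewards and transitions depend on the state only through its cell. Given part 2, it also holds for safety problems with arbitrary non-terminating dynamics, in which the reward indicates membership in a nonempty safe set $A^*(C)$.

For every state put $A^*(s)=\bigcap_{C\ni s}A^*(C)$. This set is constant on each open simplex. Moreover,
$$A^*(s)\subset A^*(s')\quad\text{if $s$ lies in the smallest closed simplex containing $s'$.}\tag{2}$$
In particular, (2) holds for all $s'$ close enough to $s$.

A stationary policy is *flawless at radius $\epsilon$* if its joint action lies in $A^*(s)$ for every $s$ and all observations in $B(s,\epsilon)$.

### 4.2 Theoretical Analysis of the Robust Loss

**Definition 4.4 (Defect codimension).** A profile $x\in\Sigma$ is *optimal at $s$* if $\prod_i\operatorname{supp}x^i\subset A^*(s)$. A *selection on $E\subset S$* is a continuous map $\sigma:E\to\Sigma$ with $\sigma(s)$ optimal at every $s\in E$.

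Put $k=\infty$ if there is a selection on $S$. Otherwise let $k$ be the largest $j$ for which there is a selection on $S\setminus Z$, for some compact polyhedron $Z$ with $\dim Z\le d-j$.

Choosing one optimal joint action on each open cell shows that $k\in\{1,\dots,d,\infty\}$.

**Theorem 4.5 (Integer exponent).** *Let Assumption 4.3 hold.*

1. *If $k<\infty$, there are $c,c'>0$ such that $c\,\epsilon^k\le\mathcal L(\epsilon)\le c'\epsilon^k$ for all $\epsilon\in(0,1]$.*
2. *If $k=\infty$, some policy is flawless at a positive radius, so $\mathcal L(\epsilon)=0$ for all small $\epsilon$.*

*The upper bounds are attained by one deterministic stationary policy that does not depend on $\epsilon$, even against colluding adversaries. The lower bound holds against independent uniform noise, even if the agents share a random seed.*

*Proof.* The full proof is in Appendix A.1. In outline, averaging a policy over the noise makes it continuous at scale $\epsilon$. Each $\epsilon$-ball in which it is far from optimal costs order $\epsilon^d$. A loss much smaller than $\epsilon^k$ therefore leaves so few bad balls that a random $k$-dimensional skeleton misses them all. Retracting onto that skeleton gives a selection off a set of codimension $k+1$, a contradiction. The same retraction, one dimension lower, gives the upper bound. ∎

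**Remark 4.6 (A single agent).** For $N=1$, a partition of unity gives a selection off the subcomplex $\{s:A^*(s)=\emptyset\}$. So $k$ is the codimension of that subcomplex, or $\infty$ if it is empty. The same applies to a team whose members all receive the same perturbed observation.

**Remark 4.7 (Continuous rewards).** If the gap $g$ is weakened to $g\cdot\operatorname{dist}(s,\partial C)$, each bad ball costs order $\epsilon^{d+1}$. The proof then gives $c\epsilon^{k+1}\le\mathcal L(\epsilon)\le c'\epsilon^k$. The loss still vanishes for small $\epsilon$ exactly when $k=\infty$.

### 4.3 Existence of Robust Equilibrium

A *task* is a rational triangulation of $S$ with nonempty sets $A^*(C)$. It defines a one-step game with uniform $\mu$ and reward $r(s,a)=\mathbf 1\{a\in A^*(s)\}$. A cell is *free* if $A^*(C)=A$. The *guarantee* of a task is
$$U=\sup_{\sigma:S\to\Sigma\text{ continuous}}\ \inf_{s}\ r(s,\sigma(s)).$$
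This is the limit, as $\epsilon\to0$, of the best success probability that can be ensured at every state against every attack. One inequality follows from uniform continuity, and the other from Lemma A.3.

**Lane tasks.** Two agents each choose one of $m$ lanes. Let $W=\{y\in\mathbb R^m:\sum_ly_l=0\}$. The data are sets $P\subset X\subset S$, each a finite union of full-dimensional rational polytopes, and a rational piecewise linear map $\varphi:P\to W\setminus\{0\}$.

Triangulate $S$ so that $P$ and $X$ are unions of cells and $\varphi$ varies by less than $\min\|\varphi\|/(2m)$ on each cell of $P$. Then:

- On a cell of $P$, the pair $(a,b)$ succeeds if $\varphi_a>0>\varphi_b$ throughout the cell.
- On any other cell of $X$, it succeeds if $a\ne b$.
- The remaining cells are free.

In words, the agents must avoid collisions in $X$, and some lanes are closed to each of them in $P$.

**Theorem 4.8 (Undecidability).** *In each class below, no algorithm distinguishes Yes from No, even when one of them is promised. All instances have two agents and $A^*(s)\neq\emptyset$ at every state, so a single controller has zero loss for small $\epsilon$.*

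1. *Tasks with $d=2$ and a fixed action set.*
   - *Yes: $k=\infty$ and $U=1$.*
   - *No: $k=2$ and $U\le1/2$.*
2. *Lane tasks with $d=9$ and four lanes.*
   - *Yes: $k=\infty$.*
   - *No: $k<\infty$.*
3. *One-step games with $d=9$, a common piecewise constant reward, and action sets of sizes four and eight.*
   - *Yes: an exact RE exists for all small $\epsilon$.*
   - *No: for every $\epsilon\in(0,1]$, there is no $\frac1{1300}$-RE.*

*Part 3 also holds with $d=2$, for larger fixed action sets and a smaller constant.*

*Proof.* Appendix A.2 encodes Facts 3.1 and 3.2 as selection problems. Appendix A.3 passes to equilibria, where the difficulty is that an RE need not be optimal and its adversaries do not coordinate. We give one agent an insurance option that pays off when failure is likely. In an approximate RE, the decision to insure cannot change between nearby states. Insurance is declined on a free cell, hence everywhere, and this yields a selection. ∎

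**Corollary 4.9 (No computable discretization).** *Consider four-lane tasks that admit a policy flawless at some positive radius. No computable function of the task bounds the grid resolution, or the ReLU network size, needed for such a policy. No positive computable function gives a radius at which one always exists.*

*Proof.* Fix a grid, or a network size with actions chosen by argmax. The statement that some such policy is flawless at some positive radius is a first-order sentence over the reals, so it is decidable (Tarski, 1951). By Theorem 4.5, a computable bound would decide whether $k=\infty$. Finally, a policy flawless at radius $\epsilon$ yields a grid policy flawless at radius $\epsilon/2$: round each observation to a grid of mesh at most $\epsilon/2$. ∎

## 5 Algorithm

### 5.1 Detecting a Linear Loss

Although $k=2$ cannot be told from $k=\infty$, the case $k=1$ can be recognized. Link two joint actions of $A^*(C)$ if they differ for one agent only. Call the connected components of this graph the *conventions* of $C$.

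**Proposition 5.1.** *We have $k\ge2$ if and only if one can choose a convention in each cell so that the conventions of any two cells with a common facet share a joint action.*

*Proof.* See Appendix B.1. ∎

### 5.2 Approximating the Guarantee

The algorithm solves the task on a graph and then interpolates. Give $\Sigma$ the metric $\sum_i\mathrm{TV}(x^i,y^i)$, in which $r(s,\cdot)$ is 1-Lipschitz. Let $\Gamma$ be the 1-skeleton of the barycentric subdivision of the triangulation. Given $\eta>0$, put $\beta=\eta/4$ and fix a finite rational $\beta$-net of $\Sigma$.

1. Assign a net point to each vertex of $\Gamma$. Assign to each edge a sequence of distinct net points that joins the points at its ends by steps of length at most $3\beta$.
2. Score an assignment by its least reward, evaluating each net point at its vertex or in the interior of its edge. Find an assignment of maximal score $\hat u$. Linear interpolation turns it into a map $\tau:\Gamma\to\Sigma$.
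3. Write a state as $s=\sum_{l=0}^dt_lb_l$ in the subdivision, where $b_l$ is the barycenter of an $l$-simplex, and put $t_{d+1}=0$. For $0\le q\le\lfloor d/2\rfloor$ let
$$\theta_q=t_{2q}+t_{2q+1},\qquad z_q=\frac{t_{2q}b_{2q}+t_{2q+1}b_{2q+1}}{\theta_q}\in\Gamma .$$
Output $\sigma^i(s)=\sum_{q:\theta_q>0}\theta_q\,\tau^i(z_q)$.

**Theorem 5.2 (Optimal ratio).** *Let $\alpha=(\lfloor d/2\rfloor+1)^{1-N}$. The algorithm computes a continuous policy $\sigma$ and a number $\underline U$ with*
$$\alpha(U-\eta)\le\underline U\le\inf_sr(s,\sigma(s))\le U.$$
*For $d=1$ the ratio is 1. For $N=2$ and $d\in\{2,3\}$ it is $1/2$, and no algorithm computes such a number with a larger constant in place of $1/2$.*

*Proof.* See Appendix B.2. ∎

## 6 Example

Every exponent occurs with two agents, in games where a single controller loses nothing.

Fix $1\le j\le d$, take $j+1$ lanes, and identify $W$ linearly with $\mathbb R^j$. Let
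$$X=S,\qquad\varphi(s)=(s_1-\tfrac12,\dots,s_j-\tfrac12),\qquad P=\Big\{s:\max_{l\le j}|s_l-\tfrac12|\ge\tfrac14\Big\}.$$
Lemma A.4(a) gives a selection off the set $\{\varphi=0\}$, so $k\ge j$.

Suppose there were a selection off a polyhedron of dimension less than $d-j$. Some slice $[0,1]^j\times\{z\}$ would miss that polyhedron. By Lemma A.4(b), $\sigma^1-\sigma^2$ would have no zero on the slice, and on its boundary it would be homotopic to $\varphi$ in $W\setminus\{0\}$. This contradicts Brouwer's no-retraction theorem.

Hence $k=j$ and $\mathcal L(\epsilon)=\Theta(\epsilon^j)$. Every state has a successful joint action, so by Remark 4.6 the entire loss comes from the agents receiving different observations.

## 7 Discussion

The constants in Theorem 4.5 depend on the game, and the algorithm of Section 5.2 is not claimed to be efficient. The RE result uses piecewise constant rewards and independent randomization.

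Three questions remain. The first is the exact exponent without an action gap, which Remark 4.7 locates only between $k$ and $k+1$. The second is the best computable ratio for $d\ge4$ or $N\ge3$. The third is whether approximate equilibria of general-sum games obey a similar exponent law.

## 8 Conclusion

For the cooperative games studied here, the cost of separately perturbed observations is governed by one integer, the codimension of an unavoidable coordination defect. With two agents, it is undecidable whether that defect can be removed, and so is the existence of a robust equilibrium. In the plane and in space, two agents can still compute a policy attaining half of the best guarantee, and that fraction is optimal.

# Appendix

## A Theory

### A.1 Proof of Theorem 4.5

For each vertex $v$ of the triangulation, let $\lambda_v:S\to[0,1]$ be its barycentric coordinate. Let $\Lambda$ be a common Lipschitz constant of these functions. For weights $w_v\in[1,2]$ and $0\le j\le d$, define the compact set
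$$D_j(w)=\Big\{s:\ \max_vw_v\lambda_v(s)\text{ is attained by at least }d-j+1\text{ vertices}\Big\}.$$
This is a deformed copy of the dual $j$-skeleton, and $D_d(w)=S$.

**Lemma A.1 (Random skeleton).** *Let the weights be independent and uniform on $[1,2]$. There is $K$ such that for all $x\in S$ and $h>0$,*
$$\Pr\big[D_j(w)\cap B(x,h)\ne\emptyset\big]\le Kh^{d-j}.$$

*Proof.* By enlarging $K$, we may assume $j<d$ and $\Lambda h\le1/(4(d+1))$. Suppose $v_0,\dots,v_{d-j}$ attain the maximum at some $s\in B(x,h)$. That maximum is at least $1/(d+1)$. Hence $\lambda_{v_l}(s)\ge1/(2(d+1))$, and so $\lambda_{v_l}(x)\ge1/(4(d+1))$. Also
$$|w_{v_l}\lambda_{v_l}(x)-w_{v_0}\lambda_{v_0}(x)|\le4\Lambda h .$$
Given $w_{v_0}$, each of the other $d-j$ weights is confined to an interval of length $32(d+1)\Lambda h$. Sum over the at most $2^{d+1}$ sets of vertices whose coordinates at $x$ are positive. ∎

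**Lemma A.2 (Retraction).** *For $0\le j\le d$, the following are equivalent:*

- *(i) $k>j$;*
- *(ii) there is a selection on some $D_j(w)$;*
- *(iii) there is a selection off the $(d-j-1)$-skeleton of the triangulation.*

*When they hold, there are a deterministic stationary policy and a constant $K'$ with the following property. For every $\epsilon$, and every state $s$ with at least $d-j+1$ barycentric coordinates above $K'\epsilon$, the joint action lies in $A^*(s)$ under every $\epsilon$-perturbation.*

*Proof.* (iii)⇒(i) is the definition of $k$.

(i)⇒(ii). There is a selection off a possibly empty polyhedron $Z$ of dimension at most $d-j-1$. Cover $Z$ by $O(h^{-(d-j-1)})$ balls of radius $h$. By Lemma A.1, $D_j(w)$ meets $Z$ with probability $O(h)$. So some $D_j(w)$ misses $Z$.

(ii)⇒(iii). Let $\sigma$ be the selection. Let $u(s)$ be the $(d-j+1)$-th largest of the numbers $w_v\lambda_v(s)$. Then $\{u>0\}$ is the complement of the $(d-j-1)$-skeleton. On this set, let $R(s)$ be the point whose barycentric coordinates are proportional to
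$$n_v(s)=\min\{\lambda_v(s),\,u(s)/w_v\}.$$
These numbers have the same support as $\lambda(s)$, so $A^*(R(s))=A^*(s)$. The maximum of $w_vn_v(s)$ is $u(s)$, attained at least $d-j+1$ times, so $R(s)\in D_j(w)$. Thus $\sigma\circ R$ is the required selection.

It remains to construct the policy. The functions $u$ and $n_v$ are $2\Lambda$-Lipschitz, and $\sum_vn_v\ge u/2$. So for some $K''$,
$$\|R(s)-R(s')\|\le K''\|s-s'\|/u(s)\qquad\text{whenever }u(s),u(s')>0 .$$
By uniform continuity, choose $\xi>0$ such that every coordinate of $\sigma$ changes by less than $1/m$ over distance $\xi$. Put $K'=\max\{2\Lambda,K''/\xi\}$.

Agent $i$ plays the first most likely action of $\sigma^i(R(\tilde s^i))$, or a fixed action if $u(\tilde s^i)=0$. At the states in question, $u(s)>K'\epsilon$. Hence $u(\tilde s^i)>0$ and $\|R(\tilde s^i)-R(s)\|\le\xi$. The chosen action has probability at least $1/m$ at $R(\tilde s^i)$, so it has positive probability at $R(s)$. This holds for all agents, so the joint action lies in $A^*(R(s))=A^*(s)$. ∎

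**Lemma A.3 (Smoothing).** *For measurable $\pi^i:S\to\Delta(A^i)$, put*
$$\bar\pi^i(s)=\int_S\pi^i\big((1-\epsilon)s+\epsilon z\big)\,dz .$$
*Then $\bar\pi^i(s)$ is the law of the action under an admissible attack, and each of its coordinates is $(d/\epsilon)$-Lipschitz in $s$.*

*Proof.* The observation is uniform on a cube of side $\epsilon$ inside $B(s,\epsilon)$. The cubes for $s$ and $s'$ differ by a shift of norm at most $\|s-s'\|$. The two laws are therefore within total variation $d\|s-s'\|/\epsilon$. ∎

For a mixed action $x$, let $\operatorname{trim}(x)$ be the distribution proportional to $(x-\frac1{2m})_+$. It depends continuously on $x$. Its support consists of the actions with probability above $1/(2m)$.

**Upper bounds.** If $k=\infty$, apply Lemma A.2 with $j=d$. Every state has a coordinate of at least $1/(d+1)$, so the policy is flawless for small $\epsilon$.

If $k<\infty$, apply the lemma with $j=k-1$. Within a cell, the policy can err only where at least $k$ of the $d+1$ coordinates are at most $K'\epsilon$. This set has volume $O(\epsilon^k)$. Under any attack, every $s_t$ has density at most $M$. Identity (1) gives $\mathcal L(\epsilon)=O(\epsilon^k)$.

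**Lower bound.** Let $k<\infty$, and let the adversaries independently use the noise of Lemma A.3. Condition on the shared seed, if there is one. Let $\pi^i$ be agent $i$'s rule at the first step. By (1), the loss is at least
$$E=\mathbb E\,[V^*(s_1)-Q^*(s_1,a_1)].$$

Put $\sigma^i=\operatorname{trim}(\bar\pi^i)$ and $h=\epsilon/(4md)$. Let $Z$ be the set of states at which $\sigma$ is not optimal.

If $s\in Z$, there are a cell $C\ni s$ and a joint action $a\notin A^*(C)$ with $\bar\pi^i(a^i\mid s)>1/(2m)$ for all $i$. By Lemma A.3, $a$ is played with probability at least $(4m)^{-N}$ throughout
$$s+h(C-s)\subset C\cap B(s,h).$$
So $B(s,h)$ contributes at least $gM^{-1}(4m)^{-N}h^d\operatorname{vol}(C)\ge c_1\epsilon^d$ to $E$, where $c_1>0$ depends only on the game.

Take a maximal subset of $Z$ with pairwise distances above $2h$, and let $n$ be its size. The balls of radius $h$ about its points are disjoint, so $E\ge nc_1\epsilon^d$. The balls of radius $2h$ cover $Z$.

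By Lemma A.2, no $D_k(w)$ carries a selection. Since $\sigma$ is continuous, every $D_k(w)$ meets $Z$. Lemma A.1 now gives $1\le nK(2h)^{d-k}$. Hence $E\ge c\epsilon^k$. ∎

### A.2 Proof of Theorem 4.8, Parts 1 and 2

#### Planar tasks

Let $Y$ be the complex of Fact 3.1. Its open vertex stars form a cover by contractible sets. After enough subdivisions, every closed edge walk of length at most six lies in one of these sets and is null-homotopic. Fix such a subdivision, and let its vertices be the actions of both agents.

Let $y_0,\dots,y_n=y_0$ be a closed walk, with repeated vertices allowed and $n\ge3$. Take concentric squares $S_0\subset S_1\subset S$ of different sizes. Cut the ring between $S_0$ and $S_1$ along rays into sectors $C_0,\dots,C_{n-1}$. Define the task as follows:

- On $C_l$, both actions must lie in $\{y_l,y_{l+1}\}$.
- On $S_0$, the two actions must be equal or adjacent.
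- Outside $S_1$, all cells are free.

Define $F$ from $S$ minus its center to $Y$, constant on rays and running from $y_l$ to $y_{l+1}$ across $C_l$. If both agents play the barycentric coordinates of $F(s)$, we obtain a selection off the center. Hence $k\ge2$, and every state has a successful pair.

If the walk is null-homotopic, $F$ can be redefined inside $S_0$ to be continuous everywhere. Then $k=\infty$ and $U=1$.

Conversely, suppose $U>1/2$. Choose $\eta>0$ and a continuous $\sigma$ with reward at least $1/2+2\eta$ everywhere. Let $\operatorname{Nb}(c)$ consist of the vertex $c$ and its neighbors. Call $c$ a *center* at $s$ if $\sigma^2(s)$ gives $\operatorname{Nb}(c)$ mass at least $1/2+2\eta$. Averaging over the first agent's action shows that every $s\in S_1$ has a center. On $C_l$, the vertex $y_l$ is one.

Triangulate $S_1$ so that $\sigma^2$ varies by less than $\eta$ in total variation on each triangle. Include the endpoints of the sectors' outer arcs as vertices. Label each vertex with a center, using $y_l$ on the $l$-th half-open outer arc.

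For adjacent vertices, the neighborhoods of their two labels both have mass above $1/2$ under one distribution, so they intersect. Map each edge to a walk of length at most two between its labels, using the direct step on the boundary. Each triangle then maps to a closed walk of length at most six, which is null-homotopic. The map therefore extends over the disc $S_1$, and the given walk is null-homotopic.

Thus a walk that is not null-homotopic gives $U\le1/2$, and hence $k=2$. Part 1 follows from Fact 3.1.

#### Lane tasks

For $y\in W\setminus\{0\}$, let $\chi(y)\in\Sigma$ have components proportional to
$$\Big(y-\tfrac{\|y\|}{2m}\Big)_+\qquad\text{and}\qquad\Big(-y-\tfrac{\|y\|}{2m}\Big)_+ .$$
Both $y$ and $-y$ have a coordinate of at least $\|y\|/(m-1)$, so $\chi$ is well defined and continuous. Its two components have disjoint supports.

**Lemma A.4.** *In a lane task, let $E\subset X$.*

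- *(a) If $\Phi:E\to W\setminus\{0\}$ is continuous and equals $\varphi$ on $E\cap P$, then $\chi\circ\Phi$ is a selection on $E$.*
- *(b) If $\sigma$ is a selection on $E$, then $\sigma^1-\sigma^2$ has no zero, and on $E\cap P$ it is homotopic to $\varphi$ in $W\setminus\{0\}$.*

*Consequently, $A^*(s)\ne\emptyset$ for all $s$, and $k=\infty$ if and only if $\varphi$ extends to a continuous map $X\to W\setminus\{0\}$.*

*Proof.* (a) Disjoint supports handle the cells outside $P$. Let $s$ lie in a cell of $P$. A lane $a$ used by agent 1 has $\varphi_a(s)>\|\varphi(s)\|/(2m)$, which exceeds the variation of $\varphi$ on the cell. So $\varphi_a>0$ throughout the cell. Agent 2 is symmetric.

(b) The supports of $\sigma^1$ and $\sigma^2$ are disjoint, so their difference is nonzero. On $E\cap P$ its inner product with $\varphi$ is positive, so the linear homotopy avoids zero.

Taking $E$ to be a point in (a) gives $A^*(s)\neq\emptyset$ on $X$, and all cells outside $X$ are free. A selection on $X$ extends to $S$ by Tietze's theorem, followed by projection onto the convex set $\Sigma$. The equivalence now follows from (a), (b) and homotopy extension. ∎

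Take an instance $(X_0,P_0,f)$ of Fact 3.2, and let $m=4$. Compose $f$ with a fixed rational piecewise linear homotopy equivalence $Y\to W\setminus\{0\}$. This does not affect extendability.

Embed $X_0$ in the interior of $[0,1]^9$ with rational vertices in general position. Triangulate the cube so that $X_0$ and $P_0$ are subcomplexes and $f$ is linear on simplices. After one barycentric subdivision both subcomplexes are full, meaning that they contain every simplex whose vertices they contain. Define
$$X=\Big\{\sum_{v\in X_0}\lambda_v\ge\tfrac12\Big\},\qquad P=\Big\{\sum_{v\in P_0}\lambda_v\ge\tfrac12\Big\},\qquad\varphi=\sum_{v\in P_0}\lambda_vf(v).$$
Dropping the other coordinates and renormalizing gives retractions $R_X:X\to X_0$ and $R_P:P\to P_0$. On $P$, the map $\varphi$ is a positive multiple of $f\circ R_P$, so these data define a lane task.

If $\varphi$ extends to $X$, its restriction to $X_0$ extends $f$. Conversely, let $F$ extend $f$. For $s\in P$, the points $R_X(s)$ and $R_P(s)$ lie in one simplex of $X_0$. So $F\circ R_X$ is homotopic on $P$ to $\varphi$, and $\varphi$ extends to $X$.

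Part 2 follows from Lemma A.4. These tasks have a free cell, because the corners of the cube lie outside $X$. ∎

### A.3 Proof of Theorem 4.8, Part 3

Take a two-agent task with at most $m$ actions per agent and a free cell. Let $\ell=1-r$ be its failure indicator, and put $\kappa=1/(2m)$. In the *insured game*, agent 2 also chooses $e\in\{0,1\}$. The common reward is one minus the cost
$$\begin{cases}\ell(s,a,b)&\text{if }e=0,\\[2pt] \tfrac12\big(\ell(s,a,b)+\kappa\big)&\text{if }e=1.\end{cases}$$

**Proposition A.5.** *If $k=\infty$, the insured game has an exact RE for all small $\epsilon$. If it has a $\delta$-RE for some $\epsilon\in(0,1]$ and some $\delta<1/(80m^2)$, then $k=\infty$.*

*Proof.* If $k=\infty$, a flawless policy with $e=0$ earns the maximal reward under every attack. With any adversaries it forms an RE.

Now let $(\pi,\rho)$ be a $\delta$-RE, and put $\zeta=4\delta<1/(20m^2)$. Let $x^i(s)$ be the law of agent $i$'s action at the true state $s$.

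**Step 1: every reachable action law is nearly a best response.** Adversary $i$ can show any $z\in B(s,\epsilon)$, and agent $i$ can play any fixed action. Comparing these two deviations shows that $\pi^i(z)$ is a $2\delta$-best response at $s$ to $x^{-i}(s)$. So are the mixtures $x^i(s)$ and $\bar\pi^i(s)$.

Fix $s$, suppress it in $\ell$, and write $x=x^1(s)$. Let $y$ be the distribution with
$$y(b)\propto x^2(s)(b,0)+\tfrac12x^2(s)(b,1).$$
The normalizing sum is at least $1/2$. The expected cost equals this sum times $\ell(x,y)$, plus a term that depends only on the law of $e$. Put $\nu=\nu(s)=\min_b\ell(x,b)$. Then
$$\ell(x,y),\ \ell(\bar\pi^1(s),y)\ \le\ \min_a\ell(a,y)+\zeta,\qquad\qquad\ell(x,y)\le\nu+\zeta.\tag{3}$$
The last inequality comes from letting agent 2 change $b$ and keep $e$.

**Step 2: $\nu$ avoids $[\frac1{4m},\frac3{4m}]$.** Suppose $\nu$ lies in this interval, and choose $a$ with $x(a)\ge1/m$. By (3), the actions $b$ that fail with $a$ have $y$-mass
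$$\ell(a,y)\ge\ell(x,y)-\zeta\ge\nu-\zeta>\frac1{5m}.$$
Each of them has $\ell(x,b)\ge1/m\ge\nu+1/(4m)$, and every other action has $\ell(x,b)\ge\nu$. Hence $\ell(x,y)-\nu>1/(20m^2)>\zeta$, contradicting (3).

Call $s$ *low* if $\nu(s)<1/(4m)$, and *high* if $\nu(s)>3/(4m)$.

**Step 3: every state is low.** Against $x$, the least cost is $\nu$ with $e=0$ and $(\nu+\kappa)/2$ with $e=1$. These differ by more than $1/(8m)$, while $2\delta<1/(16m)$. By Step 1, for every $z\in B(s,\epsilon)$, the law $\pi^2(z)$ gives probability above $1/2$ to $e=0$ if $s$ is low, and to $e=1$ if $s$ is high.

Two states within distance $\epsilon$ share a possible observation, so they have the same type. Any two states are joined by a chain of such pairs. States interior to the free cell are low, so all states are low.

**Step 4: a selection.** By (3), $\ell(\bar\pi^1(s),y)\le\nu+2\zeta<1/(2m)$. Therefore the sets
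$$O_b=\Big\{s:\ \ell\big(s,\bar\pi^1(s),b\big)<\tfrac1{2m}\Big\}$$
cover $S$. They are open, by (2) and the continuity of $\bar\pi^1$. On $O_b$, every action with probability above $1/(2m)$ under $\bar\pi^1(s)$ succeeds with $b$.

Let $\sigma^1=\operatorname{trim}(\bar\pi^1)$, and let $\sigma^2$ be a partition of unity subordinate to $(O_b)$. Then $\sigma$ is a selection on $S$, so $k=\infty$. ∎

Apply the proposition to the four-lane tasks of Appendix A.2, where $1/(80m^2)=1/1280$. This proves part 3. Applying it to the planar tasks gives the version with $d=2$. ∎

## B Algorithm

### B.1 Proof of Proposition 5.1

The profiles optimal on a cell form a union of faces of $\Sigma$. The vertices of each face are linked by single-agent changes, and intersecting faces share a vertex. So the connected components of this union correspond to the conventions.

If $k\ge2$, Lemma A.2 gives a selection off the $(d-2)$-skeleton. A closed cell minus that skeleton is connected, so the selection maps it into one component. At an interior point of a common facet, any joint action in the support belongs to the conventions of both cells.

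Conversely, take all weights equal to 1. Then $D_1(w)$ consists of the segments from the barycenter of each cell to the barycenters of its facets. Place a member of the chosen convention at each cell barycenter. At each facet barycenter, place a joint action common to the conventions of the cells containing that facet. Along each segment, pass between the two joint actions by single-agent changes, mixing linearly. This is a selection on $D_1(w)$, so $k\ge2$ by Lemma A.2. ∎

### B.2 Proof of Theorem 5.2

The set $A^*$ is constant on each open edge of $\Gamma$. By (2), it contains the sets at the endpoints. There are finitely many assignments, so $\hat u$ is computable.

Take any continuous policy. Sample it along each edge at steps of at most $\beta$ in $\Sigma$, round the samples to the net consistently at the vertices, and erase loops. This gives an assignment whose score is at most $\beta$ below the policy's worst reward. Hence $\hat u\ge U-\beta$. Interpolation loses at most $3\beta$, so everywhere on $\Gamma$ the map $\tau$ has reward at least
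$$u_0=\max\{\hat u-3\beta,0\}\ge U-\eta .$$

The output $\sigma$ is continuous, since each term $\theta_q\tau^i(z_q)$ vanishes with $\theta_q$. To execute it, each agent privately draws $q$ with probability $\theta_q$ and plays $\tau^i(z_q)$. Each $z_q$ lies in the smallest closed simplex containing $s$, so $A^*(z_q)\subset A^*(s)$ by (2). Counting only the events in which all agents draw the same $q$, convexity gives
$$r(s,\sigma(s))\ge u_0\sum_q\theta_q^N\ge\alpha u_0 .$$
Set $\underline U=\alpha u_0$.

For optimality, suppose an algorithm achieves a ratio $\alpha'>1/2$ for $N=d=2$. Choose $\eta$ with $\alpha'(1-\eta)>1/2$. Its output exceeds $1/2$ when $U=1$, and is at most $1/2$ when $U\le1/2$. This contradicts Theorem 4.8(1). Adding an irrelevant coordinate leaves $U$ unchanged, which settles $d=3$. ∎
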